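\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{fact}{Fact}
\newcommand{\x}{\mathbf{x}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\Rad}{\mathsf{Rad}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Oracle-Efficient Hybrid Online Learning with Arbitrary Outputs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider \emph{oracle-efficient} online learning with i.i.d.\ features from an \emph{unknown} distribution and adversarial labels, when predictions and labels range over \emph{arbitrary} sets. We show that an ERM oracle turns no-regret algorithms for the game without features into a hybrid learner. If that game needs $\varepsilon^{-\alpha}$ rounds and the class needs $\varepsilon^{-\beta}$ samples to reach accuracy $\varepsilon$, the regret is $O(T^{1-\frac{1}{\alpha+\beta}})$. We then prove that this exponent is \emph{optimal} for all $\alpha,\beta\ge2$. In particular, for finite classes and the linear loss on the $\ell_p$ ball, the best dimension-free regret with an oracle is $\tilde\Theta(T^{\max\{\frac34,\frac{p+1}{p+2}\}})$, although exponential weights attains $\tilde O(\sqrt T)$. For $p\neq2$ the lower bound holds in polynomial dimension, with a known distribution and $2^T$ exact oracle calls. Finally, we show that multiclass classification escapes this barrier. Even with \emph{infinitely many} labels, it admits oracle-efficient regret $\tilde O(\sqrt T\log^{\frac32}|\cH|)$.
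\end{abstract}

\section{Introduction}
In \emph{hybrid} online learning, the features are drawn i.i.d.\ from an \emph{unknown} distribution and an adversary chooses the labels. Lazaric and Munos~\cite{LM} showed that VC classes are learnable in this model at nearly the statistical rate. They asked whether the same is possible \emph{efficiently}, given an Empirical Risk Minimization (ERM) oracle. With adversarial features, such an oracle is not enough~\cite{HK}.

Wu, Sima and Szpankowski~\cite{WSS} gave the first oracle-efficient predictor for an unknown distribution. Its regret is $\tilde O(T^{\frac{2-q}{3-2q}})$ for real-valued classes of Rademacher complexity $T^q$, which is $\tilde O(T^{\frac34})$ for VC classes. Okoroafor, Kleinberg and Kim~\cite{OKK} obtained statistical rates against constrained adversaries. Buzaglo and Hazan~\cite{BH} then settled the binary case with regret $\tilde O(\sqrt{T\,\mathsf{VC}(\cH)})$. Square-root regret is now also known for binary classification with smoothed features~\cite{VBRS}, and for $K$-armed contextual bandits with sampling access to the contexts~\cite{BaH}. These results suggest a general principle: once the features are i.i.d., adversarial labels carry no computational price. However, they concern scalar predictions, or actions few enough to list. They leave open the case where the output is a high-dimensional vector, a string or a combinatorial object.

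This paper gives an oracle-efficient predictor for arbitrary outputs and shows that its rate cannot be improved in general. Thus the principle is \emph{false}, already for linear losses. We also show that it remains \emph{true} for classification, however many labels there are.

\paragraph{Problem formulation.} Let $\cX$, $\cA$ and $\cY$ be the sets of features, predictions and labels. Let $\ell:\cA\times\cY\to[-1,1]$ be a loss and $\cH\subset\cA^{\cX}$ a class. At time $t$ the predictor $\Phi$ sees $\x_t\sim\mu$, draws $\hat y_t\in\cA$, and then sees $y_t$. The adversary chooses $y_t$ knowing $\x^t$ and $\hat y^{t-1}$. As in~\cite{WSS}, we measure
\begin{equation}
\tilde r_T(\cH,\Phi)=\sup_{\mu,\ \text{adversary}}\E\left[\sum_{t=1}^T\ell(\hat y_t,y_t)-\inf_{h\in\cH}\sum_{t=1}^T\ell(h(\x_t),y_t)\right].
\end{equation}

\subsection{Results and Techniques}
A hybrid problem contains two simpler ones: an online game with no features, and a statistical problem with no adversary. Our main result says that, for an oracle-efficient learner, their complexities \emph{multiply}.

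\begin{theorem}[Informal]
Suppose that accuracy $\varepsilon$ takes $\varepsilon^{-\alpha}$ rounds in the feature-free game and $\varepsilon^{-\beta}$ samples for the class $\cH$. Then an oracle-efficient predictor has regret $O(T^{1-\frac1{\alpha+\beta}})$. Conversely, for all $\alpha,\beta\ge2$ there is a linear loss in dimension $\mathrm{poly}(T)$ for which no predictor making $2^T$ oracle calls improves this by more than a logarithmic factor, even if it knows $\mu$.
\end{theorem}

Rademacher complexity $T^q$ corresponds to $\beta=\frac1{1-q}$. For $\alpha=2$ the exponent is then $\frac{2-q}{3-2q}$. So the rate of~\cite{WSS}, which is loose for binary classes, is the \emph{exact} oracle-efficient rate for vector outputs. For example, take a class of size $\mathrm{poly}(T)$ with values in the $\ell_1$ ball. Regret $\tilde O(\sqrt T)$ is attainable if there is only one feature, if the labels are stochastic, or if the class can be enumerated. In the hybrid model with an oracle, the answer is $\tilde\Theta(T^{\frac34})$. We know of no earlier separation of this kind.

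The predictor is based on \emph{label transfer}. After each epoch, we use the oracle to find labels for a fresh batch of features under which every hypothesis gains on us at least as much as it really did, up to a small error. Planting a point at a random position of the batch extends these labels to all of $\cX$. We then run a separate feature-free learner \emph{at every point}. Finding labels that agree with a family of tests is the idea behind regularity lemmas and multiaccuracy~\cite{TTV,HKRR}, and we solve that problem by no-regret play~\cite{FS}. The planting step is a leave-one-out argument~\cite{HLW}. Pointwise learners appear in~\cite{EKM,NO}.

\paragraph{Matching lower bounds.} We build a chain of hypotheses along hidden directions, in the manner of lower bounds for parallel convex optimization~\cite{Nem,BJLLS}. The new ingredient is that each step of the chain is a pattern of signs \emph{across the features}, and this pattern lies in the convex hull of a few decoys. An optimization oracle therefore reveals nothing about it, even after its direction is known (Theorem~\ref{thm:lower}).

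\paragraph{Tighter bounds for classification.} Perturbing every label, as in~\cite{SKS}, is impossible when the label set is infinite. We use label transfer to discover the labels that matter, and merge them on a dyadic schedule. This gives regret $\tilde O(\sqrt T\log^{\frac32}|\cH|)$ in time independent of the label set (Theorem~\ref{thm:multi}). The dependence on $T$ is optimal up to logarithms. We do not reach the $\sqrt{\log|\cH|}$ dependence that~\cite{BH} obtain for two labels.

\section{Notation and Preliminaries}
We assume $T\ge2$ and that all suprema are measurable. A \emph{mixed} prediction or label is a finitely supported distribution on $\cA$ or $\cY$. The loss extends to these by expectation.

\paragraph{Oracle-Efficient Predictors.} A \emph{$\xi$-accurate} oracle maps each finite list of triples $(\x_i,y_i,c_i)\in\cX\times\cY\times\mathbb R$ to some $h\in\cH$ that minimizes $\sum_ic_i\ell(h(\x_i),y_i)$ up to an error $\xi\sum_i|c_i|$. It is \emph{exact} if $\xi=0$. Weights may have either sign, as in the mixed oracle of~\cite{WSS}. The answer is a function of the list alone. The predictor may evaluate the hypotheses returned to it, and it must work with every valid oracle. It is \emph{oracle-efficient} if it runs in polynomial time with calls counted as unit steps.

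\paragraph{Feature-Free Learners.} We use two deterministic subroutines, one for each player of the game $\ell$. Neither involves $\cH$ or $\cX$. The learner $\mathsf A$ maps mixed labels $\nu_1,\dots,\nu_{i-1}$ to a mixed prediction $\pi_i$. When tuned for horizon $n$, it guarantees on all sequences of length at most $n$ that
\[
\sum_i\ell(\pi_i,\nu_i)-\inf_{a\in\cA}\sum_i\ell(a,\nu_i)\le R(n).
\]
The learner $\mathsf B$ is given a reference mixed prediction $\pi$ and maps $a_1,\dots,a_{i-1}\in\cA$ to a mixed label $\nu_i$. It guarantees
\[
\sup_{y\in\cY}\sum_{i\le n}[\ell(\pi,y)-\ell(a_i,y)]-\sum_{i\le n}[\ell(\pi,\nu_i)-\ell(a_i,\nu_i)]\le R^*(n),
\]
where $R,R^*\ge0$. The rate $R^*$ will affect only the running time.

\paragraph{Adaptive Labels.} We may take the adversary to be deterministic. Then $y_t=f_t(\x_t)$ for a function $f_t:\cX\to\cY$ determined by the past. We will use the following consequence of $e^z\le1+2z$ and $e^{-z}\le1-z/2$ on $[0,1]$.

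\begin{fact}\label{fact:exp}
If $Z_1,\dots,Z_n\in[0,1]$ are adapted, with conditional means $\bar Z_t$, then both $\E\exp(\sum_tZ_t-2\sum_t\bar Z_t)$ and $\E\exp(\frac12\sum_t\bar Z_t-\sum_tZ_t)$ are at most $1$.
\end{fact}

\section{Oracle-Efficient Regret Bounds for Arbitrary Losses}\label{sec:upper}
We measure the class by a Rademacher complexity with fixed features and adaptive labels, following~\cite{RST}.

\begin{definition}
Let $\epsilon^n$ be independent uniform signs. Define
\[
\Rad_n(\cH)=\sup_{\x^n,\,\mathbf y}\E_{\epsilon^n}\sup_{h\in\cH}\sum_{t=1}^n\epsilon_t\,\ell(h(\x_t),\mathbf y_t(\epsilon^{t-1})),
\]
where $\mathbf y_t:\{\pm1\}^{t-1}\to\cY$. We write $\Rad_n(\cA)$ for the complexity of the class of constant functions.
\end{definition}

For $\ell(a,y)=ay$ on $[-1,1]^2$, this is the usual Rademacher complexity. For a finite class with losses in $[-\gamma,\gamma]$, Hoeffding's lemma gives $\Rad_n(\cH)\le\gamma\sqrt{2n\ln|\cH|}$. Our first main result is the following.

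\begin{theorem}\label{thm:upper}
Let $1\le k\le T$, $L=\lfloor T/k\rfloor$ and $M\ge1$. For any loss and class, there is a predictor $\Phi$ that makes at most $LM$ calls per round to a $\xi$-accurate oracle and satisfies
\[
\tilde r_T(\cH,\Phi)\le2k\big(R(L)+\Rad_L(\cA)+1\big)+4L\,\Rad_k(\cH)+T\Big(\frac{R^*(M)}M+2\xi\Big).
\]
Its remaining work consists of $\mathrm{poly}(T,M)$ steps of $\mathsf A$ and $\mathsf B$.
\end{theorem}

\subsection{Regret Analysis for a Single Epoch}\label{sec:transfer}
Split time into epochs $I_1,\dots,I_L$ of $k$ rounds each. The leftover rounds cost at most $2k$. In epoch $b$ we draw $\hat y_t$ from $\pi_b(\x_t)$, where the map $\pi_b$ is fixed before the epoch begins. Put
\[
\Delta_b(h)=\frac1k\sum_{t\in I_b}[\ell(\pi_b(\x_t),y_t)-\ell(h(\x_t),y_t)].
\]
The expected regret over the $L$ epochs equals $k\,\E\sup_h\sum_b\Delta_b(h)$. To bound this quantity, we condition from now on on the seeds used to draw the $\hat y_t$.

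\paragraph{Predictor via \emph{label transfer}.} For features $\z=(\z_1,\dots,\z_k)$ and mixed labels $\nu=(\nu_1,\dots,\nu_k)$, let
\[
F_b(\z,\nu,h)=\frac1k\sum_{i=1}^k[\ell(\pi_b(\z_i),\nu_i)-\ell(h(\z_i),\nu_i)]-\Delta_b(h).
\]
We want $\nu$ to make $F_b$ nearly nonnegative for all $h$. Define $\mathsf T_b(\z)$ as follows.
\begin{itemize}
\item[1.] Start $k$ copies of $\mathsf B$, the $i$th with reference $\pi_b(\z_i)$.
\item[2.] For $m=1,\dots,M$, collect their outputs $\nu^m$, ask the oracle for a minimizer $h_m$ of $F_b(\z,\nu^m,\cdot)$, and give $h_m(\z_i)$ to copy $i$.
\item[3.] Return $\mathsf T_b(\z)=\frac1M\sum_m\nu^m$.
\end{itemize}

\begin{lemma}\label{lem:game}
Let $\delta=R^*(M)/M+2\xi$. For all $\z$, $\nu$ and $h$, we have $F_b(\z,\mathsf T_b(\z),h)\ge\inf_{h'}F_b(\z,\nu,h')-\delta$.
\end{lemma}
\begin{proof}
Each call has total absolute weight $2$. Linearity in the labels, the oracle's guarantee and the guarantee of $\mathsf B$ give
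\[
F_b(\z,\mathsf T_b(\z),h)\ge\frac1M\sum_mF_b(\z,\nu^m,h_m)-2\xi\ge\frac1M\sum_mF_b(\z,\nu,h_m)-\delta.\qedhere
\]
\end{proof}

Now let $\z$ be the features of epoch $b+1$; for $b=L$ they are needed only in the analysis. At the end of that epoch, draw $i_b$ uniformly from $[k]$. For \emph{every} $\x\in\cX$, define
\begin{equation}\label{eq:plant}
\nu_b(\x)=\text{entry $i_b$ of }\mathsf T_b(\z^{i_b\leftarrow\x}),
\end{equation}
where $\z^{i\leftarrow\x}$ is $\z$ with entry $i$ replaced by $\x$. It matters that $\z$ arrives \emph{after} the labels of epoch $b$, so those labels cannot depend on it.

\paragraph{Analysis of the regret.} We need a standard symmetrization bound, proved in Appendix~\ref{app:omit}.

\begin{lemma}\label{lem:sym}
Let $\x_1,\dots,\x_n$ be i.i.d., and let $g_t$ be a map from features to mixed labels determined by $\x^{t-1}$. For either choice of sign,
\[
\E\sup_{h\in\cH}\pm\sum_{t=1}^n\big[\ell(h(\x_t),g_t(\x_t))-\E_{\x}\ell(h(\x),g_t(\x))\big]\le2\Rad_n(\cH).
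\]
\end{lemma}

Let $\cF_b$ be generated by the features of epochs $1,\dots,b$ and by $i_1,\dots,i_{b-1}$. Put
\[
\lambda_b(\x,a)=\ell(\pi_b(\x),\nu_b(\x))-\ell(a,\nu_b(\x)),\qquad\bar\lambda_b(\x,a)=\E_{\z,i_b}\lambda_b(\x,a).
\]
Thus $\bar\lambda_b$ is the conditional mean of $\lambda_b$ given $\cF_b$.

\begin{lemma}[Transfer]\label{lem:transfer}
There is a random variable $e_b$ with $\E e_b\le4\Rad_k(\cH)/k+\delta$ such that, for all $h\in\cH$ simultaneously,
\[
\Delta_b(h)\le\E_{\x\sim\mu}\bar\lambda_b(\x,h(\x))+e_b.
\]
\end{lemma}
\begin{proof}
If $\x\sim\mu$ is independent of everything else, then $\z^{i_b\leftarrow\x}$ has law $\mu^{\otimes k}$ and is independent of $i_b$. Hence
\[
\E_{\x}\bar\lambda_b(\x,h(\x))-\Delta_b(h)=\E_{\z}F_b(\z,\mathsf T_b(\z),h).
\]
Let $\nu_b^\star(\x)$ be the uniform mixture of the labels $f_t(\x)$, $t\in I_b$. This map is $\cF_b$-measurable. Applying Lemma~\ref{lem:game} with $\nu=(\nu_b^\star(\z_i))_i$ gives the claimed inequality with
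\[
e_b=\delta+\E_{\z}\sup_h[-F_b(\z,(\nu_b^\star(\z_i))_i,h)].
\]
The two averages involving $\pi_b$ in $-F_b$ do not depend on $h$, and they cancel in expectation. With $\ell_b(h)=\E_{\x}\ell(h(\x),\nu_b^\star(\x))$, what remains is
\[
\Big[\ell_b(h)-\frac1k\sum_{t\in I_b}\ell(h(\x_t),f_t(\x_t))\Big]+\Big[\frac1k\sum_i\ell(h(\z_i),\nu_b^\star(\z_i))-\ell_b(h)\Big].
\]
Apply Lemma~\ref{lem:sym} to the first bracket given $\cF_{b-1}$, and to the second given $\cF_b$. Each has expected supremum at most $2\Rad_k(\cH)/k$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}: the Pointwise Approach}
The map $\nu_{b-2}$ is available when epoch $b$ starts. We therefore treat odd and even epochs separately and set
\[
\pi_b(\x)=\mathsf A\big(\nu_{b'}(\x):\ b'<b,\ b'\equiv b\bmod2\big).
\]
When $\x_t$ arrives in epoch $b$, we compute $\nu_{b'}(\x_t)$ for $b'=1,\dots,b-2$ in order, and store $\pi_1(\x_t),\dots,\pi_b(\x_t)$. The computation of $\nu_{b'}(\x_t)$ needs $\pi_{b'}$ only at $\x_t$ and at the features of epochs $b'$ and $b'+1$. Those values are already known. So a round takes at most $L$ transfers, or $LM$ calls.

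By Lemma~\ref{lem:transfer},
\[
\sup_h\sum_b\Delta_b(h)\le\E_{\x}\sup_{a}\sum_b\lambda_b(\x,a)+\E_{\x}\sup_a\sum_b(\bar\lambda_b-\lambda_b)(\x,a)+\sum_be_b.
\]
The first supremum on the right is at most $2R(L)$ at every $\x$, by the guarantee of $\mathsf A$. For the second, fix $\x$ and the features of epoch $1$. The terms involving $\pi_b(\x)$ do not depend on $a$ and have mean zero. The others form
\[
\sup_a\sum_b\big[\ell(a,\nu_b(\x))-\E[\ell(a,\nu_b(\x))\mid\cF_b]\big].
\]
Let $\omega_b$ consist of $i_b$ and the features of epoch $b+1$. The $\omega_b$ are i.i.d., and $\nu_b(\x)=g_b(\omega_b)$ for a map $g_b$ determined by $\omega^{b-1}$. Lemma~\ref{lem:sym}, applied to the constant functions with the $\omega_b$ as features, bounds the expectation by $2\Rad_L(\cA)$. Multiplying by $k$ and adding the leftover $2k$ proves the theorem.\qed

\subsection{Bounds for Linear and Convex Losses}
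Let $B_p$ be the unit ball of $\ell_p^K$ and let $p'$ be the conjugate exponent. The \emph{linear loss on $B_p$} has $\cA=B_p$, $\cY=B_{p'}$ and $\ell(a,y)=\ip ay$. From now on, $\alpha=\max\{p,2\}$ and $\beta=\frac1{1-q}$.

\begin{corollary}\label{cor:lp}
Let $1<p<\infty$ and $\xi\le T^{-1/4}$. For the linear loss on $B_p$, there are predictors making $T^{O_p(1)}$ calls with regret
\[
O_p\big(T^{\frac{\alpha+1}{\alpha+2}}(\ln|\cH|)^{\frac1{\alpha+2}}\big)\ \text{ if }3\le|\cH|<\infty,\qquad O_p\big(T^{1-\frac1{\alpha+\beta}}\big)\ \text{ if }\Rad_n(\cH)\le n^q\text{ for all }n.
\]
For $p=1$, and for the simplex with labels in $[-1,1]^K$, the same holds with an extra factor $\sqrt{\ln2K}$ and $\mathrm{poly}(T,K)$ calls.
\end{corollary}
\begin{proof}
For $1<p<\infty$, mirror descent on $B_p$ against $B_{p'}$ has regret $O_p(n^{1-1/\max\{p,2\}})$~\cite{SST}. This supplies $\mathsf A$, and exchanging $p$ with $p'$ supplies $\mathsf B$. For $p=1$ and the simplex, exponential weights gives $R(n)=O(\sqrt{n\ln2K})$ and gradient descent gives $R^*(n)=O(\sqrt{Kn})$.

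Running $\mathsf A$ on the labels $-\epsilon_t\mathbf y_t$ shows $\Rad_n(B_p)\le R(n)$. The simplex is contained in $B_1$, so the same order of bound holds for it. Choose $M$ with $R^*(M)/M\le T^{-1/4}$. Theorem~\ref{thm:upper} then gives regret $O_p(TL^{-1/\alpha}+T\Rad_k(\cH)/k+T^{3/4})$, with the stated extra factor when $p=1$. Take $k=\lceil T\eta^\alpha\rceil$, where $\eta=(\ln|\cH|/T)^{\frac1{\alpha+2}}$ in the first case and $\eta=T^{-\frac1{\alpha+\beta}}$ in the second. If $\eta>1$, the bound is trivial.
\end{proof}

\begin{remark}\label{rem:sparse}
Here $\pi_b(\x)$ is a single vector. Replacing each label by a subgradient at $\pi_b(\x_t)$ extends the corollary to all convex $1$-Lipschitz losses, with the same linear oracle. For $p=2$, gradient descent stays in the span of its inputs. So if labels and hypothesis values have $\mathrm{poly}(T)$ nonzero coordinates, the running time does not depend on $K$ at all.
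\end{remark}

\section{Matching Lower Bounds}
In this section the predictor may be randomized and improper, may know $\mu$, and may use unlimited computation. Only its use of the oracle is restricted. We write $C_p$ for a sufficiently large constant depending on $p$.

\begin{theorem}\label{thm:lower}
Consider the linear loss on $B_p$, $1\le p<\infty$, and a predictor $\Phi$ with an exact oracle. Assume one of the following.
\begin{itemize}
\item[(a)] $p\ne2$, $K\ge T^{C_p}$, and $\Phi$ makes at most $Q=2^T$ calls.
\item[(b)] $p=2$, $K\ge2Q^2T^3$, and $\Phi$ makes at most $Q$ calls, each involving at most $Q$ coordinates.
\end{itemize}
Then for every integer $1\le d\le T$ there is a class with $\ln|\cH|\le C_pd\ln T$ and
\[
\tilde r_T(\cH,\Phi)\ge\tfrac1{32}T^{\frac{\alpha+1}{\alpha+2}}d^{\frac1{\alpha+2}}-1.
\]
For every $q\in[\frac12,1)$ there is a class with $\Rad_m(\cH)\le m^q$ for all $m$ and
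\[
\tilde r_T(\cH,\Phi)\ge T^{1-\frac1{\alpha+\beta}}/(C_p\sqrt{\ln T})-1.
\]
\end{theorem}

Both bounds match Corollary~\ref{cor:lp} up to logarithmic factors. In case (b) the hard instances are sparse, so they fall under Remark~\ref{rem:sparse}.

\paragraph{Hidden directions.} The geometry enters only through the next lemma, proved in Appendix~\ref{app:frame}.

\begin{lemma}\label{lem:frame}
Let $L\le T$ be a power of two. Under (a) or (b), there are independent random pairs $(u_j,v_j)\in B_p\times B_{p'}$, $j\in[L]$, and a fixed symmetric set $J\subset B_p$ of size $T^{O_p(1)}$, such that:
\begin{itemize}
\item[(i)] $\ip{u_i}{v_j}=1\{i=j\}$, and $\|\sum_jc_ju_j\|_p\le L^{1/\alpha}$ for all $c\in[-1,1]^L$;
\item[(ii)] for each $j$ and each fixed $w\in\mathbb R^K$, with at most $Q$ nonzero entries in case (b),
\[
\Pr\Big[|\ip w{u_j}|>\tfrac1T\max_{z\in J}\ip wz\Big]\le\frac1{2QT^2}.
\]
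\end{itemize}
\end{lemma}

\paragraph{The hard class.} Let $n$ and $L$ be powers of two and let $k=dn$. Choose $\gamma>0$, put $\rho=\gamma\sqrt n$, and assume
\begin{equation}\label{eq:param}
T/4\le kL\le T,\qquad\gamma L^{1/\alpha}\le\tfrac14,\qquad\rho\le\tfrac14.
\end{equation}
Let $\mu$ be uniform on $\cX=[d]\times[n]$. Let $\Sigma\subset\{\pm1\}^{\cX}$ consist of the $(2n)^d$ vectors whose restriction to each group $\{i\}\times[n]$ is, up to sign, a row of the Hadamard matrix $H_n$. Since $\|H_nc\|_\infty\ge\|c\|_2\ge\|c\|_1/\sqrt n$ on each group,
\begin{equation}\label{eq:mask}
\rho\max_{\sigma\in\Sigma}\ip\sigma c\ge\gamma\|c\|_1\qquad\text{for all }c\in\mathbb R^{\cX}.
\end{equation}
Let $\mathcal Z$ be the set of maps on $\cX$ that take a value in $J$ at one feature and vanish elsewhere. Draw $s_1,\dots,s_L\in\{\pm1\}^{\cX}$ uniformly and independently. Put $u_{L+1}=0$ and $\theta_j=\frac{L+1-j}{4L}$. The class consists of the functions
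\[
h_{j,\sigma,z}(\x)=\gamma\sum_{i<j}s_i(\x)u_i+\rho\,\sigma(\x)u_j+\theta_jz(\x),\qquad j\in[L+1],\ \sigma\in\Sigma,\ z\in\mathcal Z.
\]
By \eqref{eq:param}, their values lie in $B_p$. We call $j$ the \emph{level}. The oracle breaks ties lexicographically in $(j,\sigma,z)$.

The adversary plays $L$ epochs of $k$ rounds. In epoch $j$ it sets $y_t=-s_j(\x_t)v_j$ if $\x_t$ has not yet appeared in that epoch. In all other rounds $y_t=0$.

Every call asks to maximize $\sum_{\x}\ip{w_{\x}}{h(\x)}$ for some vectors $w_{\x}$. Let $\Gamma=\max_{\x}\max_{z\in J}\ip{w_{\x}}z\ge0$.

\begin{lemma}[Shielding]\label{lem:shield}
If $|\ip{w_{\x}}{u_i}|\le\Gamma/T$ for all $\x$ and all $i>j$, then the oracle returns a hypothesis of level at most $j$.
\end{lemma}
\begin{proof}
Put $c_i(\x)=\ip{w_{\x}}{u_i}$, and let $V_i$ be the best value at level $i$. For $j'>j$,
\[
V_{j'}-V_j=\Big[\gamma\ip{s_j}{c_j}-\rho\max_\sigma\ip\sigma{c_j}\Big]+\Big[\gamma\sum_{j<i<j'}\ip{s_i}{c_i}+\rho\max_\sigma\ip\sigma{c_{j'}}\Big]-\frac{j'-j}{4L}\Gamma.
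\]
The first bracket is nonpositive by \eqref{eq:mask}, whatever $s_j$ is. The second has $j'-j$ terms, each at most $\frac14\|c_i\|_1\le\frac{k\Gamma}{4T}\le\frac\Gamma{4L}$. So $V_{j'}\le V_j$, and ties go to the lower level.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Consider a \emph{truncated} game in which calls made during epoch $j$ are optimized only over levels at most $j$. We enforce the predictor's budget in this game as well. Its view during epoch $j$ is then a function of its coins, the features, $(u_i,v_i)_{i\le j}$, $(s_i)_{i<j}$, and the values of $s_j$ at features already labeled in the epoch. This has two consequences.

First, whenever $y_t\ne0$, the sign $s_j(\x_t)$ is independent of $(\hat y_t,v_j)$. So the predictor's expected loss in the truncated game is zero.

Second, each call made in epoch $j$ is independent of $(u_i)_{i>j}$. By Lemma~\ref{lem:frame}(ii) and a union bound, all calls satisfy the hypothesis of Lemma~\ref{lem:shield}, except with probability $QkL/(2QT^2)\le\frac1{2T}$. When they do, the real and truncated games have the same transcript, by induction on the calls. Hence the predictor's expected loss in the real game is at least $-1$.

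A hypothesis of level $L+1$ has loss $-\gamma$ whenever $y_t\neq0$. Each epoch has $k(1-(1-1/k)^k)\ge k/2$ such rounds in expectation. Therefore some realization of the class and adversary has expected regret at least
\begin{equation}\label{eq:lb}
\gamma kL/2-1\ge\gamma T/8-1.
\end{equation}

For the first claim, let $\eta=(d/T)^{\frac1{\alpha+2}}$ and $\gamma=\eta/4$. Let $L$ and $n$ be the largest powers of two not exceeding $\eta^{-\alpha}$ and $\eta^{-2}$. Then \eqref{eq:param} holds, and $|\cH|\le(L+1)(2n)^dk|J|$.

For the second claim, let $\eta=T^{-\frac1{\alpha+\beta}}$, define $\gamma$ and $L$ from $\eta$ as before, and take $n=1$ and $d=k=\lfloor\eta^{-\beta}\rfloor$. Again \eqref{eq:param} holds. The middle terms $\gamma\sigma(\x)u_j$ form a class of size at most $(L+1)2^k$ with losses in $[-\gamma,\gamma]$. The other terms form a class of size $T^{O_p(1)}$. Hence
\[
\Rad_m(\cH)\le\gamma\min\{m,\sqrt{2mk}\}+O_p(\sqrt{m\ln T})=O_p(m^q\sqrt{\ln T}),
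\]
because $\min\{m,\sqrt{mk}\}\le m^qk^{1-q}$ and $\gamma k^{1-q}\le\frac14$. Divide all hypotheses by $O_p(\sqrt{\ln T})$. This leaves the oracle's choices unchanged and divides the first term of \eqref{eq:lb} by the same factor.
\end{proof}

\begin{remark}
One may also let the predictor evaluate $Q$ hypotheses by index, as in~\cite{HK}. Give the members of $\cH$ distinct random indices in a set of size $N=4QT|\cH|$. Let all other indices denote one fixed hypothesis of level $1$, and in the truncated game let the indices of higher levels do so too. Each evaluation separates the two games with probability at most $|\cH|/(N-|\cH|)\le\frac1{2QT}$. This costs one more unit in \eqref{eq:lb}. For polynomial $Q$, the first claim thus holds with $\ln N=O_p(d\ln T)$.
\end{remark}

If the oracle is slightly inexact, the Euclidean case needs no sparsity assumption. The bound then also covers $K$-action decision problems with randomized policies. The proof is in Appendix~\ref{app:omit}.

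\begin{proposition}\label{prop:approx}
Let $0<\xi\le1$, $K\ge32T^4/\xi^2$ and $1\le d\le T$. Consider the linear loss on $B_2$, or on the simplex with labels in $[-1,1]^K$. For every predictor making at most $2^T$ calls, some class with $\ln|\cH|=O(d\ln T)$ and some $\xi$-accurate oracle force regret $\Omega\big(T^{\frac34}d^{\frac14}/\sqrt{\ln(T/\xi)}\big)-3$.
\end{proposition}

\section{Multiclass Classification with Infinitely Many Labels}
Now let $\cA=\cY$ be any set and let $\ell(a,y)=1\{a\ne y\}$.

\begin{theorem}\label{thm:multi}
For every finite class with an exact oracle, there is a predictor $\Phi$ with
\[
\tilde r_T(\cH,\Phi)\le O\big(\sqrt T\,\ln^{\frac32}(T|\cH|)\,\ln T\big).
\]
It runs in time $\mathrm{poly}(T)$ and only compares labels for equality.
\end{theorem}

Put $D=2\ln(T|\cH|)$ and $k=\lceil\sqrt{TD}\rceil$. We may assume $k\le T$. We use $L=\lfloor T/k\rfloor$ epochs as in Section~\ref{sec:transfer}. A \emph{list} is a map $\Lambda$ from features to finite sets of labels.

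\paragraph{Discovering the labels.} A hypothesis has only one label at each feature, so that label needs to be discovered only once. This lets label transfer avoid the product of two rates. The next lemma is proved in Appendix~\ref{app:list}.

\begin{lemma}\label{lem:list}
There are increasing lists $\Lambda_b$, empty for $b\le0$, with the following properties. The list $\Lambda_b$ is fixed at the end of epoch $b+1$, has at most $bk$ labels per feature, and can be evaluated with $bk$ calls. Moreover, $U_b(h)=\#\{t\in I_b:h(\x_t)=y_t\notin\Lambda_{b-3}(\x_t)\}$ satisfies
\[
\E\max_h\sum_{b\le L}U_b(h)=O(kD+LD).
\]
\end{lemma}

\paragraph{Predicting within a list.} Given a list $\Lambda$, let $h_\Lambda(\x)=h(\x)$ if $h(\x)\in\Lambda(\x)$, and $h_\Lambda(\x)=\bot$ otherwise. The next lemma, proved in Appendix~\ref{app:ftpl}, charges each hypothesis according to how often it uses the list.

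\begin{lemma}\label{lem:ftpl}
Fix $\Lambda$ and $k\le\tau\le T$, and suppose we receive $\tau$ i.i.d.\ features as side-information. In each of at most $2\tau$ later rounds, we see a fresh $\x_t\sim\mu$ and then a gain $g_t:\Lambda(\x_t)\to[-1,1]$. The gain may depend on $\x_t$ and the whole past. Put $g_t(\bot)=0$. There are sub-probability vectors $P_t$ on $\Lambda(\x_t)$, determined before $g_t$ and samplable with one call, such that
\[
\E\max_h\Big[\sum_t\big(g_t(h_\Lambda(\x_t))-\ip{g_t}{P_t}\big)-CkD\,\mu(h_\Lambda\ne\bot)\Big]\le CD^2\tau/k
\]
for an absolute constant $C$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:multi}]
We merge lists by the logarithmic method~\cite{BS}. For a dyadic interval of epochs $S=(e-2^j,e]$, put $\Lambda_S=\Lambda_e\setminus\Lambda_{e-2^j}$. Its side-information consists of the $\tau=2^jk$ features of epochs $e+2,\dots,e+2^j+1$. These are independent of $\Lambda_S$. Call $S$ \emph{ready} from epoch $e+2^j+2$ on, and \emph{active} while it is ready and its dyadic parent is not. Then $S$ is active for at most $2\tau$ rounds. Readiness passes to dyadic subintervals, so the intervals active in epoch $b$ partition $\{1,\dots,b-3\}$. Their lists therefore partition $\Lambda_{b-3}$.

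Run Lemma~\ref{lem:ftpl} for each active interval. At round $t$, estimate each of their vectors from $T^3$ samples, and let $\hat P$ be the sum of the estimates. The lists hold at most $T$ labels in total, so the expected $\ell_1$ error is at most $T^{-1/2}$. Put $m=\|\hat P\|_1$. Predict from $\hat P/\max\{m,1\}$, placing any remaining mass on an arbitrary label.

As in the constraint reduction of~\cite{CO}, give every active interval the gain $g_t(a)=1\{a=y_t\}-c_t$ on its list. Here $c_t=\hat P(y_t)/m$ if $m>1$, and $c_t=0$ otherwise. Then $\ip{g_t}{\hat P}$ equals $0$ in the first case and $\hat P(y_t)$ in the second. In both cases, every $h$ satisfies
\[
1\{h(\x_t)=y_t\in\Lambda_{b-3}(\x_t)\}-\frac{\hat P(y_t)}{\max\{m,1\}}\le\sum_{S\text{ active}}g_t(h_{\Lambda_S}(\x_t))-\ip{g_t}{\hat P}.
\]
So the regret against $h$ is at most $\sum_bU_b(h)$ plus the regrets of all intervals against $h$. Sampling and the leftover rounds add at most $\sqrt T+k$ in expectation.

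Fix a scale $j$. Its lists are disjoint, so $\sum_S\mu(h_{\Lambda_S}\ne\bot)\le1$ for every $h$. It has at most $T/\tau$ intervals. By Lemma~\ref{lem:ftpl}, the scale contributes at most $CkD+CD^2T/k=O(D^{3/2}\sqrt T)$. There are $O(\ln T)$ scales, and Lemma~\ref{lem:list} contributes a further $O(D^{3/2}\sqrt T)$.
\end{proof}

\begin{remark}
We leave open whether the exponent $\frac32$ in Theorem~\ref{thm:multi} can be lowered to $\frac12$. We also do not know whether Proposition~\ref{prop:approx} holds for the simplex with an exact oracle.
\end{remark}

\appendix
\section{Proof of Lemma~\ref{lem:frame}}\label{app:frame}
We use $K_0\le K$ coordinates and set the others to zero. In case (a) it suffices to obtain failure probability $2e^{-4T}$, which is at most $1/(2^{T+1}T^2)$.

\paragraph{The case $p<2$.} Let $K_0=2Lm$. Let $r_j$ be the tensor product of the $j$th nonconstant row of $H_{2L}$ with an independent uniform vector in $\{\pm1\}^m$. The $r_j$ are always orthogonal. Put $u_j=K_0^{-1/p}r_j$ and $v_j=K_0^{-1/p'}r_j$. Then (i) follows from $\|\cdot\|_p\le K_0^{1/p-1/2}\|\cdot\|_2$.

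The variable $\ip w{u_j}$ is a weighted sum of $m$ independent signs. By Cauchy--Schwarz, its squared weights sum to at most $2LK_0^{-2/p}\|w\|_2^2$. Since $L\le T$, Hoeffding's inequality gives
\begin{equation}\label{eq:hoef}
|\ip w{u_j}|\le4TK_0^{-1/p}\|w\|_2\quad\text{with probability at least }1-2e^{-4T}.
\end{equation}
Let $J$ consist of the signed basis vectors, so that $\max_{z\in J}\ip wz=\|w\|_\infty\ge\|w\|_2/\sqrt{K_0}$. Then (ii) holds once $K_0^{1/p-1/2}\ge4T^2$.

\paragraph{The case $p>2$.} Use $L$ disjoint blocks, each an $m\times m$ array with $m$ a power of two. In each row of block $j$, independently choose a uniform position and a uniform sign. Let $r_j$ be the resulting vector, and put $u_j=m^{-1/p}r_j$ and $v_j=m^{-1/p'}r_j$. Property (i) holds because the supports are disjoint.

Let $J$ contain the signed basis vectors and, in each block, the rows of $\pm m^{-2/p}H_{m^2}$. Put $G=\max_{z\in J}\ip wz$. Then $\|w\|_\infty\le G$, and each block of $w$ has Euclidean norm at most $m^{2/p}G$. So $\ip w{u_j}$ is a sum of independent centered terms bounded by $m^{-1/p}G$, with total variance at most $m^{2/p-1}G^2$. By Bernstein's inequality, with probability at least $1-2e^{-4T}$,
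\[
|\ip w{u_j}|\le\big(\sqrt{8T}\,m^{1/p-1/2}+4Tm^{-1/p}\big)G.
\]
This is at most $G/T$ for some $m=T^{O_p(1)}$.

\paragraph{The case $p=2$.} Use $L$ blocks of size $2Q^2T^2$. Let $u_j=v_j$ be a uniform basis vector of block $j$, and let $J=\{0\}$. Property (i) is clear. Property (ii) holds because $\Pr[\ip w{u_j}\ne0]\le Q/(2Q^2T^2)$.\qed

\section{Proof of Lemma~\ref{lem:list}}\label{app:list}
Given $\z\in\cX^k$, start with empty sets $Y_1,\dots,Y_k$ and repeat the following at most $k$ times. With one call, find $h$ maximizing $U_b(h)/4-N(h)$, where $N(h)=\#\{i:h(\z_i)\in Y_i\}$. Stop if the maximum is at most $2D$. Otherwise add $h(\z_i)$ to $Y_i$ for every $i$ with $h(\z_i)\notin\Lambda_{b-3}(\z_i)$.

As in \eqref{eq:plant}, plant $\x$ at position $i_b$ among the features of epoch $b+1$. Let $\Lambda'_b(\x)$ be the resulting set $Y_{i_b}$, and put $\Lambda_b=\Lambda_{b-1}\cup\Lambda'_b$. Storing the lists of past features gives the claimed size and running time.

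Let $\nu_b^\star$ be as in the proof of Lemma~\ref{lem:transfer}. Define
\[
\phi_h(\x)=\nu_b^\star(\x)(\{h(\x)\})\,1\{h(\x)\notin\Lambda_{b-3}(\x)\}.
\]
The list $\Lambda_{b-3}$ is fixed before epoch $b$, so the conditional means of the terms of $U_b(h)$ sum to $k\E_{\x}\phi_h$. Let $\z$ be fresh. By Fact~\ref{fact:exp} and a union bound, outside an event $\mathcal B_b$ of probability at most $2/T^2$, every $h$ satisfies
\[
U_b(h)\le2k\E_{\x}\phi_h+D,\qquad\sum_i\phi_h(\z_i)\ge\frac k2\E_{\x}\phi_h-D\ge\frac{U_b(h)}4-\frac{5D}4.
\]
In that case, each iteration that does not stop raises $\sum_i\nu_b^\star(\z_i)(Y_i)$ by at least $\sum_i\phi_h(\z_i)-N(h)>\frac34D>1$. This sum never exceeds $k$, so the procedure does stop. Hence the final sets always satisfy $U_b(h)\le4N(h)+8D+k1\{\mathcal B_b\}$ for all $h$.

Let $Z_b(h)=\mu\{\x:h(\x)\in\Lambda'_b(\x)\}$, and let $\bar Z_b(h)$ be its conditional mean given $\cF_b$. The planting identity of Lemma~\ref{lem:transfer} gives $\E_{\z}N(h)=k\bar Z_b(h)$. Therefore
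\[
U_b(h)\le4k\bar Z_b(h)+8D+k\Pr[\mathcal B_b\mid\cF_b].
\]
A label in $\Lambda'_b(\x)$ is excluded from $\Lambda'_{b'}(\x)$ for $b'\ge b+3$, so $\sum_bZ_b(h)\le3$. Fact~\ref{fact:exp} and Jensen's inequality now give $\E\max_h\sum_b\bar Z_b(h)\le2(3+\ln|\cH|)$. Summing over $b$ proves the lemma.\qed

\section{Proof of Lemma~\ref{lem:ftpl}}\label{app:ftpl}
We follow a perturbed leader~\cite{KV,SKS}, with the noise placed on observed features as in~\cite{BH}. We add a growing penalty for using the list. In this appendix we write $h$ for $h_\Lambda$.

Let $\z_1,\dots,\z_\tau$ be the side-information. Put $|h|=\#\{i:h(\z_i)\ne\bot\}$ and $\mathrm d(h,h')=\#\{i:h(\z_i)\ne h'(\z_i)\}$. By Fact~\ref{fact:exp}, with probability at least $1-2/T^2$, all $h,h'$ satisfy
\begin{equation}\label{eq:uc}
\mu(h\ne h')\le2(\mathrm d(h,h')+D)/\tau,\qquad|h|\le2\tau\mu(h\ne\bot)+D.
\end{equation}
The failure event contributes $O(1)$, so we assume \eqref{eq:uc}.

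Let $\kappa=k/\tau\le1$ and $\eta=105D$. For $a\in\Lambda(\z_i)$, let the variables $\zeta_{i,a}$ be independent with density $\frac1{2\eta}e^{-|\cdot|/\eta}$. Put $\zeta_{i,\bot}=0$ and $\zeta(h)=\sum_i\zeta_{i,h(\z_i)}$. Define
\[
G_t(h)=\zeta(h)-\kappa\eta|h|+\sum_{s<t}\big(g_s(h(\x_s))-\kappa|h|/\tau\big).
\]
One call returns a maximizer $\hat h_t$ of $G_t$. Let $P_t(a)=\Pr_\zeta[\hat h_t(\x_t)=a]$. Below, $\E_\zeta$ integrates over $\zeta$ with the history held fixed.

\paragraph{The noise is small.} For $s=\kappa/(2\eta)$ we have $\ln\E e^{s\zeta_{i,a}}=-\ln(1-s^2\eta^2)\le s\kappa\eta$. Hence
\begin{equation}\label{eq:offset}
\E_\zeta\max_h[\zeta(h)-\kappa\eta|h|]\le(\ln|\cH|)/s\le2\eta D/\kappa.
\end{equation}

\paragraph{The leader is isolated.} We argue as in the isolation lemma~\cite{MVV}. Call $(i,a)$ \emph{critical} if, among the hypotheses with $G_t(h)\ge G_t(\hat h_t)-D$, some have $h(\z_i)=a$ and some do not.

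Fix all the noise except $\zeta_{i,a}$, and suppose that $\cH$ contains hypotheses of both kinds. The best scores of the two kinds differ by $\zeta_{i,a}-\vartheta$, for some fixed $\vartheta$. So $(i,a)$ is critical with probability at most $\frac D\eta e^{(D-|\vartheta|)/\eta}$. On the other hand,
\[
\E\big[\zeta_{i,a}1\{\hat h_t(\z_i)=a\}\big]=\tfrac12(|\vartheta|+\eta)e^{-|\vartheta|/\eta}.
\]
The probability is thus at most $3D/\eta^2$ times this expectation. If only one kind exists, both quantities vanish. Summing over $(i,a)$, the expected number of critical pairs is at most $3D\,\E_\zeta\zeta(\hat h_t)/\eta^2$.

For the analysis only, let $q_t(h)\propto e^{G_t(h)}$. Hypotheses more than $D$ below the leader have total $q_t$-mass at most $T^{-2}$. For every other $h$, the distance $\mathrm d(h,\hat h_t)$ is at most the number of critical pairs. With \eqref{eq:offset}, this gives
\begin{equation}\label{eq:iso}
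\E_\zeta\E_{h\sim q_t}\mathrm d(h,\hat h_t)\le\tfrac1{35}\big(\kappa\E_\zeta|\hat h_t|+2D/\kappa\big)+1.
\end{equation}

\paragraph{The potential.} Let $\Psi_t=\E_\zeta\ln\sum_he^{G_t(h)}$. In round $t$, the score of $h$ increases by at most
\[
v(h)=2\cdot1\{h(\x_t)\ne\hat h_t(\x_t)\}+\mathrm d(h,\hat h_t)/\tau\le3
\]
more than the score of $\hat h_t$. Since $e^v-1\le7v$ on $[0,3]$,
\[
\Psi_{t+1}-\Psi_t\le\ip{g_t}{P_t}+E_t,\qquad E_t=7\,\E_\zeta\E_{h\sim q_t}v(h)-\frac\kappa\tau\E_\zeta|\hat h_t|.
\]
The quantity $E_t$ does not involve $g_t$, and $\x_t$ is fresh. By \eqref{eq:uc} and \eqref{eq:iso},
\[
\E_{\x_t}E_t\le\frac1\tau\Big(35\,\E_\zeta\E_{h\sim q_t}\mathrm d(h,\hat h_t)+28D-\kappa\E_\zeta|\hat h_t|\Big)\le\frac{2D/\kappa+35+28D}\tau.
\]
By \eqref{eq:offset}, $\Psi_1\le D+2\eta D/\kappa$. After at most $2\tau$ rounds, the potential is at least $\sum_tg_t(h(\x_t))-\kappa(\eta+2)|h|$ for every $h$. Telescoping, and bounding $|h|$ by \eqref{eq:uc}, proves the lemma.\qed

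\section{Omitted Proofs}\label{app:omit}
\begin{proof}[Proof of Lemma~\ref{lem:sym}]
We follow~\cite{RST}. Draw i.i.d.\ features $\z_t^+,\z_t^-$ and independent uniform signs $\epsilon_t$, and set $\x_t=\z_t^{\epsilon_t}$. The features $\z_t^{-\epsilon_t}$ are i.i.d.\ and independent of $\x^n$. By Jensen's inequality, the left side is at most
\[
\E\sup_h\pm\sum_t\epsilon_t\big[\ell(h(\z_t^+),g_t(\z_t^+))-\ell(h(\z_t^-),g_t(\z_t^-))\big].
\]
Given all the $\z$'s, the map $g_t$ depends only on $\epsilon^{t-1}$. Split the supremum in two, negating all signs where needed. Each part has the form of $\Rad_n$, but with mixed labels. Replacing each mixed label by an independent draw from it can only increase the expectation. So each part is at most $\Rad_n(\cH)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:approx}]
Use the first construction of Appendix~\ref{app:frame} with $p\in\{1,2\}$ and $16T^4/\xi^2\le K_0\le32T^4/\xi^2$. Since $\|w\|_2\le K_0^{1/p-1/2}\|w\|_{p'}$, inequality \eqref{eq:hoef} gives Lemma~\ref{lem:frame}(ii) with $J=\xi B_p$.

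Let the class consist only of the functions $h_{j,\sigma,0}$, with the parameters of the first claim of Theorem~\ref{thm:lower}. The oracle selects $(j,\sigma)$ as before, as if the terms $\theta_jz$ were present, and returns $h_{j,\sigma,0}$. Its error is at most $\Gamma/4\le\xi\max_{\x}\|w_{\x}\|_{p'}$, so it is $\xi$-accurate. The proof of \eqref{eq:lb} is unchanged. Taking $p=2$ settles the Euclidean ball.

For the simplex, take $p=1$ and let $\lambda=\ln(2T^2K_0)$. Each coordinate of $K_0\sum_{i<j}s_i(\x)u_i$ is a sum of at most $L$ independent signs. By Hoeffding's inequality and \eqref{eq:param}, with probability at least $1-1/T$, all hypothesis values have coordinates bounded by $\sqrt\lambda/K_0$ in absolute value. Their coordinates also sum to zero. On this event, the functions $\mathbf 1/K_0+h/\sqrt\lambda$ take values in the simplex.

The labels are orthogonal to $\mathbf 1$, so this change only divides the first term of \eqref{eq:lb} by $\sqrt\lambda$. The exceptional event contributes at most $2$ to the expected regret, and we discard it.
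\end{proof}

\end{document}
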